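\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\gnt}{\textsc{gnt}}
\newcommand{\dlv}{\textsc{dlv}}
\newcommand{\cmodels}{\textsc{cmodels}}
\newcommand{\smodels}{\textsc{smodels}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\sat}{\mathit{sat}}
\newcommand{\up}{\mathit{up}}
\newcommand{\sd}{\mathit{sd}}
\newcommand{\sm}{\mathit{sm}}
\newcommand{\la}{\mathit{la}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\Unit}{\textit{UnitPropagate}}
\newcommand{\Cancel}{\textit{AllRulesCancelled}}
\newcommand{\Back}{\textit{BackchainTrue}}
\newcommand{\Unf}{\textit{Unfounded}}
\newcommand{\Look}{\textit{Lookahead}}
\newcommand{\Prop}{\textit{Propagate}}
\newcommand{\Dec}{\textit{Decide}}
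\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\cP}{\mathcal{P}}

\title{The Strength of Stability Testers\\ in Disjunctive Answer Set Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for disjunctive logic programs generate candidate models and test them for stability. The two-layer template of Brochenin, Lierler and Maratea presents the testers of \dlv, \cmodels\ and \gnt\ as interchangeable components. We show that they are not interchangeable in cost, measured by shortest paths in the transition graph. The tester of \gnt\ never needs more than linearly many steps beyond the other two. On some programs of size $O(n)$ it accepts the only classical model in $O(n)$ steps, whereas every resolution refutation of the formula used by \dlv\ and \cmodels\ has $2^{\Omega(n)}$ clauses. This gap is optimal up to the constant in the exponent, and clause learning on that formula does not close it. With failed-literal lookahead, the tester of \gnt\ makes no decision at all on these programs. We also determine what does close the gap: a proof system closed under substitutions of literals and constants simulates the tester of \gnt\ if and only if it simulates extended resolution. The optimal gap rests on a family of Tseitin formulas over expanders that have extended resolution refutations of linear size. Finally, we turn the generator of \cmodels\ into a clausal tester that also attains the linear bound.
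\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Abstract Solvers, Proof Complexity

\section{Introduction}

In answer set programming, a search problem is written as a logic program and solved by computing the stable models of that program \citep{gl91}. When rules may have disjunctive heads, the existence of a stable model is $\Sigma^P_2$-complete, and recognizing one is co-NP-complete \citep{eg95}. Solvers for such programs therefore have two layers. A generator proposes candidates, and a tester decides whether they are stable. The testers of \dlv\ \citep{klp03} and \cmodels\ \citep{lie05} run a satisfiability solver on a formula. The tester of \gnt\ \citep{jan06} runs \smodels\ \citep{sns02} on a non-disjunctive program.

\citet{blm16} describe these three solvers, without backjumping and learning, as instances of one template of transition systems. They prove that any of the generators may be combined with any of the testers, and they propose a hybrid of the generator of \cmodels\ with the tester of \gnt. They also relate the generators of \dlv\ and \cmodels. They do not compare the testers.

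In this paper we ask whether the choice of tester matters. There is reason to expect that it does not. All three testers look for a smaller model of the same reduct by backtracking, with a linear-size encoding and essentially the same atoms to branch on. One might also expect a satisfiability solver with clause learning to subsume all three. Both expectations are false.
\begin{itemize}
\item In terms of shortest paths, the tester of \gnt\ is never worse than the other two by more than the number of atoms (Proposition~\ref{prop:sim}). On some programs of size $O(n)$ it can finish in $O(n)$ steps, while the formula of the other two needs resolution refutations with $2^{\Omega(n)}$ clauses (Theorem~\ref{thm:gap}). With lookahead, as used in \smodels, the upper bound holds for every execution.
\item A proof system closed under substitutions of literals and constants simulates the tester of \gnt\ on that formula if and only if it simulates extended resolution (Theorem~\ref{thm:er}). For example, cutting planes does not suffice.
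\item Every generator with non-disjunctive output can serve as a tester. For the generator of \cmodels, the resulting tester uses only unit propagation and also has executions of length $O(n)$ on our programs (Proposition~\ref{prop:self}).
\end{itemize}
The optimal gap requires formulas of size $O(n)$ that have extended resolution refutations of size $O(n)$ but need $2^{\Omega(n)}$ clauses in resolution. We construct such formulas from towers of 2-lifts (Theorem~\ref{thm:tower}).

Section~\ref{sec:prel} reviews the template. Section~\ref{sec:programs} turns refutations into programs. Section~\ref{sec:compare} compares the testers, and Section~\ref{sec:design} derives new ones. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} discusses earlier work, including the sources of the techniques that we use.

\section{Preliminaries}\label{sec:prel}

\subsection{Programs, Formulas, and Refutations}

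\paragraph{Logic Programs.}
We write $\ov l$ for the complement of a literal $l$. For a set $L$ of literals, $\ov L$ is the set of their complements and $L^+$ is the set of atoms that belong to $L$. A \emph{program} is a finite set of rules $A\leftarrow B$. The head $A$ is a set of atoms, read as a disjunction. The body $B$ is a set of literals, in which $\neg a$ is written $\naf a$. The rule is \emph{non-disjunctive} if $|A|\le1$. Its \emph{clause} is the disjunction of $A\cup\ov B$. A CNF formula is viewed as a program whose rules have empty heads. The size $\|\cdot\|$ of a program or formula is its number of rules or clauses plus its number of occurrences of atoms.

The \emph{reduct} $\Pi^X$ is obtained by deleting the rules that contain $\naf a$ for some $a\in X$, and then deleting all negative body literals. A \emph{classical model} of $\Pi$ is a complete and consistent set $M$ of literals that satisfies all clauses of $\Pi$. It is \emph{supported} if every $a\in M^+$ is the only true head atom of some rule with a true body. It is \emph{stable} if no proper subset of $M^+$ satisfies $\Pi^{M^+}$. Classical, supported and stable are the three \emph{types} of model.

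\paragraph{Refutations.}
Formulas to be refuted are assumed not to contain the empty clause, and their tautological clauses are dropped. An \emph{extended resolution refutation} $\pi$ of $F$ \citep{tse68} starts with a sequence of definitions $z\leftrightarrow l_1\wedge l_2$. Here $z$ is a new atom, and $l_1,l_2$ are literals over the atoms of $F$ and the previously defined atoms. We call the atoms of $F$ \emph{inputs}. The definitions are followed by a list of distinct clauses that includes $F$ and ends with the empty clause. Each clause in the list belongs to $F$, or is one of
\[
\neg z\vee l_1,\qquad \neg z\vee l_2,\qquad z\vee\ov{l_1}\vee\ov{l_2}
\]
for some definition, or is a resolvent of two earlier clauses. The size $\|\pi\|$ is the size of the list plus the number of definitions. A \emph{resolution refutation} has no definitions.

A \emph{substitution} $\rho$ maps atoms to literals or to the constants $\top,\bot$. The formula $F\rho$ results from applying $\rho$ and deleting false literals, satisfied clauses and tautologies. For a proof system $Q$ for unsatisfiable CNF formulas, let $s_Q(F)$ be the least size of a $Q$-refutation of $F$. We call $Q$ \emph{closed under substitutions} if $s_Q(F\rho)$ is bounded by a polynomial in $s_Q(F)+\|F\|$. It \emph{simulates extended resolution} if $s_Q(F)$ is bounded by a polynomial in the size of any extended resolution refutation of $F$.

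\subsection{The Two-Layer Template}

We recall the part of the framework of \citet{blm16} that we need.

\paragraph{Propagator Conditions.}
Let $\Gamma$ be a non-disjunctive program and $L$ a set of literals. A rule with body $B$ is \emph{cancelled} if $L\cap\ov B\ne\emptyset$. Each of the following \emph{p-conditions} yields literals that are not yet in $L$.
\begin{itemize}
\item \Unit\ yields $l$ if the clause of some rule is $C\vee l$ and $\ov C\subseteq L$.
\item \Cancel\ yields $\neg a$ if all rules with head $a$ are cancelled.
\item \Back\ yields the literals of $B$ if $a\in L$, the rule $a\leftarrow B$ is in $\Gamma$, and all other rules with head $a$ are cancelled.
\item \Unf\ yields $\neg a$ if $L$ is consistent and $a$ belongs to an \emph{unfounded set}. This is a set $U$ of atoms such that every rule with head in $U$ is cancelled or has a positive body atom in $U$.
\end{itemize}
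The sets $\up$, $\sd$ and $\sm$ consist of the first one, the first three, and all four conditions. The conditions also have versions for disjunctive programs, with \Unit\ unchanged. We write $\cP(\Gamma,L)$ for the literals that a set $\cP$ of p-conditions yields.

For a type $w$, the set $\cP$ is \emph{$w$-enforcing} if it has two properties. First, every $w$-model that contains $L$ also contains $\cP(\Gamma,L)$. Second, a complete and consistent $L$ is a $w$-model exactly when $\cP(\Gamma,L)=\emptyset$. The sets $\up$, $\sd$ and $\sm$ enforce classical, supported and stable models, respectively.

\paragraph{Transitions.}
A \emph{record} is a string of distinct literals, some of them marked as decisions $l^\Delta$. One layer of a solver has the following transition rules.
\[
\begin{array}{lll}
\textit{Conclude}: & L\Longrightarrow \mathit{Failstate} & \text{if $L$ is inconsistent and has no decision;}\\
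\textit{Backtrack}: & L\,l^\Delta L'\Longrightarrow L\,\ov l & \text{if $L\,l^\Delta L'$ is inconsistent and $L'$ has no decision;}\\
\Prop: & L\Longrightarrow L\,l & \text{if $l\in\cP(\Gamma,L)$;}\\
\Dec: & L\Longrightarrow L\,l^\Delta & \text{if $L$ is consistent and $l,\ov l\notin L$.}
\end{array}
\]
A path from the empty record to $\mathit{Failstate}$ \emph{refutes} $\Gamma$.

A \emph{generator}, or approximating pair, is a pair $(\cP,g)$ such that, for some type $w$, the following hold: $\cP$ is $w$-enforcing, every stable model of $\Pi$ extends to a $w$-model of $g(\Pi)$, and every $w$-model of $g(\Pi)$ restricts to a classical model of $\Pi$. A \emph{tester}, or ensuring pair, is a pair $(\cP',t)$ such that, for some type $w$, the set $\cP'$ is $w$-enforcing and a classical model $M$ of $\Pi$ is stable exactly when the non-disjunctive program $t(\Pi,M)$ has no $w$-model.

The graph $STT^{\cP,g}_{\cP',t}(\Pi)$ applies the four rules to $g(\Pi)$ with $\cP$. When no rule applies, the record restricts to a candidate $M$. A crossing edge then starts the four rules on $t(\Pi,M)$ with $\cP'$, from the empty record. If they refute $t(\Pi,M)$, the tester \emph{accepts} $M$ and the solver stops. If they reach a record to which no rule applies, the generator backtracks, or fails if it has no decision left. By Theorem~4 of \citet{blm16}, every maximal path from the initial state accepts a stable model if $\Pi$ has one.

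An \emph{execution} of a layer or of a solver is a maximal path from the initial state that always uses the first applicable rule in the order listed above.

\paragraph{Three Generators.}
The generator of \dlv\ is $(\sd,g^D)$ with $g^D(\Pi)=\Pi$. That of \cmodels\ is $(\up,g^C)$, where $g^C(\Pi)$ is the clausified completion. It contains clauses for $\alpha_B\leftrightarrow B$ for every body $B$, the clause $\neg\alpha_B\vee A$ for every rule, and a support clause for every atom. If $a$ heads only non-disjunctive rules, its support clause is $\neg a\vee\bigvee_{a\leftarrow B\in\Pi}\alpha_B$. Each disjunctive rule contributes one more defined atom per head atom.

The generator of \gnt\ is $(\sm,g^G)$. We only need that $g^G(\Pi)$ contains the non-disjunctive rules of $\Pi$, and that it has linearly many new atoms, whose rules have bodies over the atoms of $\Pi$.\footnote{We make two corrections to the displayed definitions of \citet{blm16}. The support rules of $g^G$ must be formed from all rules of $\Pi$, not just the disjunctive ones, since otherwise the stable model of $\{a\vee b\leftarrow;\ a\leftarrow b;\ b\leftarrow a\}$ is lost. The last clause of $t^D$ must range over $M^+$ only.}

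\paragraph{Three Testers.}
Let $M$ be a classical model of $\Pi$. We assume $M^+\neq\emptyset$, since otherwise no test is needed. Let $R$ consist of the rules $A\leftarrow B$ of $\Pi^{M^+}$ with $B\subseteq M^+$. Each of them has a head atom in $M^+$. Put
\[
\pos(\Pi,M)=\{A\cap M^+\leftarrow B\mid A\leftarrow B\in R\}\cup\{\leftarrow M^+\}.
\]
The \emph{witness formula} $W(\Pi,M)$ is the set of clauses of this positive program. Its models are the proper subsets of $M^+$ that satisfy the reduct.

The tester of \dlv\ is $(\up,t^D)$, where $t^D(\Pi,M)$ is $W(\Pi,M)$ with all signs reversed. The tester of \cmodels\ is $(\up,t^C)$. Here $t^C(\Pi,M)$ consists of the clauses of $R\cup\{\leftarrow M^+\}$ and the negative literals of $M$ as unit clauses. Simplifying by these unit clauses gives $W(\Pi,M)$ again. The tester of \gnt\ is $(\sm,t^G)$, where
\begin{align*}
t^G(\Pi,M)={}&\{a\leftarrow B,\naf a^r\mid A\leftarrow B\in R,\ |A|>1,\ a\in A\cap M^+\}\\
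&\cup\{a^r\leftarrow\naf a\mid a\text{ occurs in a head of }\Pi\}\\
&\cup\{\leftarrow\ov A,B\mid A\leftarrow B\in R,\ |A|>1\}\\
&\cup\{a\leftarrow B\mid a\leftarrow B\in R\}\cup\{\leftarrow M\}
\end{align*}
and the atoms $a^r$ are new. For a stable model $M$, we write $c_D(\Pi,M)$, $c_C(\Pi,M)$ and $c_G(\Pi,M)$ for the lengths of the shortest accepting paths of the three testers.

The system \smodels\ also uses failed-literal lookahead \citep{sns02}, which we express as a p-condition. \Look\ yields $l\notin L$ if \Prop\ steps with $\sm$ lead from $L\cup\{\ov l\}$ to an inconsistent set. It is computable in polynomial time on non-disjunctive programs. Every stable model that contains $L$ contains such an $l$. Hence $\la=\sm\cup\{\Look\}$ enforces stable models, and $(\la,t^G)$ is a tester.

\section{Programs that Carry Refutations}\label{sec:programs}

We extend the saturation encoding of \citet{eg95} by rules that describe a refutation.

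\begin{definition}
Let $\pi$ be an extended resolution refutation of $F$. The program $\Pi_\pi$ has the following atoms: $\sat$; an atom $[l]$ for every literal $l$ over the atoms of $\pi$; atoms $e_z$ and $b_z$ for every defined atom $z$; and an atom $f_C$ for every non-empty clause $C\notin F$ of $\pi$. For an input $x$ and a clause $C\in F$, the symbols $b_x$ and $f_C$ denote $\sat$. The rules are
\begin{align}
&[x]\vee[\neg x]\leftarrow && \text{for each input $x$,}\label{r:guess}\\
&[z]\leftarrow[l_1],[l_2]\quad\ [\neg z]\leftarrow[\ov{l_1}]\quad\ [\neg z]\leftarrow[\ov{l_2}] && \text{for each $z\leftrightarrow l_1\wedge l_2$,}\label{r:gate}\\
&e_z\leftarrow[z]\quad\ e_z\leftarrow[\neg z] && \text{for each defined $z$,}\label{r:either}\\
&b_v\leftarrow[v],[\neg v] && \text{for each atom $v$ of $\pi$,}\label{r:both}\\
&f_C\leftarrow\{[\ov l]\mid l\in C\} && \text{for each non-empty $C$ in $\pi$,}\label{r:clause}\\
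&[x]\leftarrow\sat\quad\ [\neg x]\leftarrow\sat && \text{for each input $x$,}\label{r:sat}\\
&\leftarrow\naf\sat.\label{r:con}
\end{align}
We write $M_\pi$ for the assignment that makes all atoms true.
\end{definition}

\begin{theorem}\label{thm:carry}
Let $\pi$ be an extended resolution refutation of $F$. Then $\Pi_\pi$ has size $O(\|\pi\|)$, its only classical model is $M_\pi$, and $M_\pi$ is stable. Moreover:
\begin{enumerate}
\item[(a)] some execution of $(\sm,t^G)$ accepts $M_\pi$ in $O(\|\pi\|)$ steps;
\item[(b)] every execution of $(\la,t^G)$ accepts $M_\pi$ in $O(\|\pi\|)$ steps and makes no decision;
\item[(c)] $W(\Pi_\pi,M_\pi)\rho=F$ for some substitution $\rho$ with $\rho(\sat)=\bot$.
\end{enumerate}
\end{theorem}

\paragraph{Informal Account.}
The atoms $e_z$, $b_z$ and $f_C$ say that $z$ has a value, that $z$ has both values, and that $C$ is false. The witness formula reads their rules, and the rules~\eqref{r:gate}, as implications only. It can satisfy them by making every head true, so they give no help in refuting $F$. In $t^G$, a true atom also needs a rule with a true body. The same rules then act as definitions, and the tester can verify $\pi$ one line at a time. It keeps each verified clause $C$ as the literal $\neg f_C$, so it needs no learning.

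\section{Comparing the Testers}\label{sec:compare}

\subsection{An Optimal Separation}

In one direction there is a simple simulation.

\begin{proposition}\label{prop:sim}
Let $\Pi$ have $n$ atoms. For every stable model $M$,
\[
c_G(\Pi,M)\le\min\{c_C(\Pi,M),c_D(\Pi,M)\}+n.
\]
For any generator, replacing the tester of \cmodels\ or \dlv\ by that of \gnt\ multiplies the length of a shortest path from the initial state to a terminal state by at most $2n+1$.
\end{proposition}

The converse fails by the next two theorems.

\begin{theorem}\label{thm:tower}
For every $n=6\cdot2^j$ there is a 3-CNF formula $T_n$ of size $O(n)$ with the following properties. It has an extended resolution refutation $\pi_n$ of size $O(n)$ whose clauses have bounded length. Every resolution refutation of $T_n$ has $2^{\Omega(n)}$ clauses.
\end{theorem}

Write $\Pi_n$ and $M_n$ for $\Pi_{\pi_n}$ and $M_{\pi_n}$. Our lower bound also covers encodings that introduce names for bodies or heads. A \emph{$K$-local extension} of $W(\Pi,M)$ adds at most $K\|\Pi\|$ new atoms and any number of clauses of length at most $K$. It must be possible to read each new atom as a Boolean function of at most $K$ old atoms, in such a way that every added clause follows from a single clause of $W(\Pi,M)$.

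\begin{theorem}\label{thm:gap}
The programs $\Pi_n$ have size $O(n)$. Some execution of $(\sm,t^G)$ accepts $M_n$ in $O(n)$ steps, and every execution of $(\la,t^G)$ does so without a decision. For every fixed $K$, every resolution refutation of $W(\Pi_n,M_n)$, or of a $K$-local extension of it, has $2^{\Omega(n)}$ clauses.
\end{theorem}

Exhaustive search gives $c_C,c_D\le2^{O(\|\Pi\|)}$ for every program, so the exponent is optimal up to a constant factor. Clause learning, with backjumping and restarts, produces resolution refutations \citep{bks04}. It therefore takes exponential time on these formulas under every heuristic. The gap carries over to whole solvers.

\begin{corollary}\label{cor:solvers}
Consider the template on the programs $\Pi_n$.
\begin{enumerate}
\item[(a)] With any generator and the tester of \cmodels\ or \dlv, every path from the initial state to a terminal state has length $2^{\Omega(n)}$.
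\item[(b)] With the generator of \dlv, \cmodels\ or \gnt\ and the tester $(\sm,t^G)$, some execution has length $O(n)$. With the same generators and $(\la,t^G)$, every execution has length $O(n)$ and makes no decision.
\end{enumerate}
\end{corollary}

Thus, in terms of shortest paths, the hybrid $STT^{\up,g^C}_{\sm,t^G}$ of \citet{blm16} simulates \cmodels\ and is sometimes exponentially better.

Many rules of $\Pi_n$ contribute nothing to the unsatisfiability of its witness formula. The separation can also be obtained without such rules.

\begin{proposition}\label{prop:mu}
For $n=6\cdot 2^j$ there are programs $\Pi'_n$ of size $O(n)$, each with a single classical model $M'_n$, such that $W(\Pi'_n,M'_n)$ is minimally unsatisfiable. Both upper bounds of Theorem~\ref{thm:gap} hold for them, and every resolution refutation of $W(\Pi'_n,M'_n)$ has $2^{\Omega(n)}$ clauses.
\end{proposition}

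\subsection{What It Takes to Simulate \gnt}

We now characterize the proof systems that can keep up with the tester of \gnt\ while working on the witness formula.

\begin{theorem}\label{thm:er}
For a proof system $Q$ closed under substitutions, the following are equivalent.
\begin{enumerate}
\item $Q$ simulates extended resolution.
\item There is a polynomial $p$ such that $s_Q(W(\Pi,M))\le p(\|\Pi\|+c_G(\Pi,M))$ for every program $\Pi$ and stable model $M$.
\item There is a polynomial $p$ such that $s_Q(W(\Pi,M))\le p(\|\Pi\|)$ whenever some execution of $(\la,t^G)$ accepts $M$ without a decision.
\end{enumerate}
\end{theorem}

Cutting planes \citep{pud97} and bounded-depth Frege systems \citep{ajt94} do not simulate extended resolution, so they fail even condition~3.

Theorem~\ref{thm:er} does not say that the tester of \gnt\ simulates extended resolution. The tester can only use definitions that are present in the program, and without lookahead it depends on good decisions. The next proposition makes both limits precise.

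\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] For infinitely many $n$ there are a program $\Pi$ of size $O(n)$ and a stable model $M$ such that $W(\Pi,M)$ has a resolution refutation with $O(n)$ clauses, while $c_G(\Pi,M)=2^{\Omega(n/\log n)}$.
\item[(b)] For every program $\Pi$ with $n$ atoms and every stable model $M$, some execution of $(\sm,t^G)$ has length at least $c_D(\Pi,M)/(n+2)$.
\end{enumerate}
\end{proposition}

Part~(a) and Theorem~\ref{thm:gap} show that the tester of \gnt\ and resolution on the witness formula are incomparable.

\section{Designing Testers from Generators}\label{sec:design}

The advantage of \gnt\ comes from treating $\pos(\Pi,M)$ as a program instead of a set of clauses. Generators already treat their input in this way. For a generator $(\cP,g)$, define
\[
t_g(\Pi,M)=g(\pos(\Pi,M)).
\]

\begin{proposition}\label{prop:self}
If $(\cP,g)$ is a generator and all values of $g$ are non-disjunctive, then $(\cP,t_g)$ is a tester. The tester $(\up,t_{g^C})$ accepts every stable model $M$ of $\Pi$ by some path of length at most $2c_D(\Pi,M)$. For every extended resolution refutation $\pi$, one of its executions accepts $M_\pi$ in $O(\|\pi\|)$ steps.
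\end{proposition}

So \cmodels\ can obtain the speed-up of Theorem~\ref{thm:gap} from components that it already has, by running its satisfiability solver on the completion of $\pos(\Pi,M)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:carry}}

The conditions in $\sm$ are \emph{monotone}: if one of them yields $l$ from $L$, and $L'\supseteq L$ is consistent, then $l\in L'$ or the condition yields $l$ from $L'$. This is immediate from the definitions. We say that $L$ \emph{fails in $d$ steps} if at most $d$ \Prop\ steps lead from $L$ to an inconsistent set. By monotonicity, every superset of $L$ then fails in $d$ steps.

\begin{lemma}\label{lem:probe}
Let $\Gamma$ be a non-disjunctive program with $N$ atoms, and let $\cP\subseteq\sm$. Let $p_1,\dots,p_k$ be literals, called \emph{targets}. Suppose that, with $\cP$, each set $\{p_1,\dots,p_{i-1},\ov{p_i}\}$ fails in $d_i$ steps, and that $\{p_1,\dots,p_k\}$ fails. Then some execution with $\cP$ refutes $\Gamma$ in at most $N+2+\sum_i(d_i+2)$ steps. Every execution with $\la$ refutes $\Gamma$ in at most $N+2$ steps and makes no decision.
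\end{lemma}

\begin{proof}
Let $L$ be a consistent record without decisions to which \Prop\ does not apply. No subset of $L$ fails. Hence some target is missing from $L$, and the first missing target $p_i$ satisfies $\ov{p_i}\notin L$. We decide $\ov{p_i}$, reach an inconsistent record in at most $d_i$ steps, and backtrack to $L\,p_i$. This happens at most once for each $i$. Every other \Prop\ step adds a literal that is never removed, so there are at most $N+1$ such steps. The last step is \textit{Conclude}.

With $\la$, consider any consistent record. If it misses a target, then \Look\ yields the first missing one. Otherwise the record fails. In both cases \Prop\ applies, so an execution never uses \Dec. It becomes inconsistent after at most $N+1$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
The size bound is clear. Rule~\eqref{r:con} forces $\sat$. From $\sat$, the rules \eqref{r:sat} and \eqref{r:gate}--\eqref{r:clause} derive every atom. So $M_\pi$ is the only classical model. Its stability follows from~(a).

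\medskip\emph{Statements (a) and (b).}
The program $\Gamma=t^G(\Pi_\pi,M_\pi)$ contains the rules \eqref{r:gate}--\eqref{r:sat}, the constraint $\leftarrow M_\pi$, and the constraint $\leftarrow\naf[x],\naf[\neg x]$ for each input $x$. For a defined atom $z$ and a clause $C\notin F$, the only rules of $\Gamma$ with head $[z]$, $[\neg z]$, $e_z$, $b_z$ or $f_C$ are those displayed in \eqref{r:gate}--\eqref{r:clause}.

We apply Lemma~\ref{lem:probe}. The first target is $\neg\sat$. Next come $e_z$ and $\neg b_z$ for each defined $z$, in the order of the definitions. Last come the literals $\neg f_C$ for the non-empty clauses $C\notin F$, in the order of $\pi$.

Let $l$ be a literal over an atom $v$. Suppose that $\neg\sat$ is present, together with $e_v$ and $\neg b_v$ if $v$ is defined. Then each of the following takes one step.
\begin{itemize}
\item[(E)] From $\neg[l]$ obtain $[\ov l]$. If $v$ is an input, use \Unit\ on its constraint. Otherwise use \Back\ on $e_v$, one of whose two rules is cancelled.
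\item[(B)] From $[l]$ obtain $\neg[\ov l]$, by \Unit\ on~\eqref{r:both}.
\end{itemize}
We now assume the complement of each target, together with all earlier targets. Steps with no stated justification use \Unit.

\emph{Case $\sat$.} We derive every atom of $\Pi_\pi$, and then $\neg\sat$ from $\leftarrow M_\pi$. This takes $O(\|\pi\|)$ steps.

\emph{Case $\neg e_z$, where $z\leftrightarrow l_1\wedge l_2$.} The rules~\eqref{r:either} give $\neg[z]$ and $\neg[\neg z]$. The rules~\eqref{r:gate} give $\neg[\ov{l_1}]$ and $\neg[\ov{l_2}]$. By (E) we get $[l_1]$ and $[l_2]$, and hence $[z]$. The set fails in 7 steps.

\emph{Case $b_z$.} \Back\ on $b_z$ gives $[z]$ and $[\neg z]$. \Back\ on $[z]$ gives $[l_1]$ and $[l_2]$. By (B) we get $\neg[\ov{l_1}]$ and $\neg[\ov{l_2}]$. Now \Cancel\ gives $\neg[\neg z]$. The set fails in 7 steps.

\emph{Case $f_C$.} \Back\ gives $[\ov l]$ for all $l\in C$. There are three possibilities for $C$.
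\begin{itemize}
\item If $C$ is the defining clause $\neg z\vee l_i$, we have $[z]$ and $[\ov{l_i}]$. We get $[\neg z]$ and then $b_z$.
\item If $C$ is the defining clause $z\vee\ov{l_1}\vee\ov{l_2}$, we have $[\neg z]$, $[l_1]$ and $[l_2]$. We get $[z]$ and then $b_z$.
\item If $C$ is the resolvent of $C_1\ni v$ and $C_2\ni\neg v$, then $\neg f_{C_1}$ and $\neg f_{C_2}$ are earlier targets. The rules~\eqref{r:clause} for $C_1$ and $C_2$ give $\neg[\neg v]$ and $\neg[v]$. By (E) we get $[v]$.
\end{itemize}
In each case the set fails in $|C|+3$ steps.

The argument for resolvents, applied to the empty clause, shows that the set of all targets fails. The bounds sum to $O(\|\pi\|)$, as required.

\medskip\emph{Statement (c).}
Let $\rho$ map $\sat$ to $\bot$, map $[l]$ to $l$ for every literal $l$ over an input, and map all other atoms to $\top$. The clauses of \eqref{r:sat} and of $\leftarrow M_\pi$ contain $\neg\sat$ and are satisfied. The clauses of \eqref{r:guess}, and those of \eqref{r:both} for inputs, become tautologies. The clause of \eqref{r:clause} for $C\in F$ becomes $C$. Rule~\eqref{r:con} is not in the reduct. Every remaining rule has its head mapped to $\top$.
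\end{proof}

\subsection{Proofs of Theorems~\ref{thm:tower}, \ref{thm:gap} and Corollary~\ref{cor:solvers}}

A \emph{2-lift} of a graph replaces each vertex $v$ by two vertices $v',v''$, and each edge $uv$ by a perfect matching between $\{u',u''\}$ and $\{v',v''\}$. We use two published results.
\begin{itemize}
\item There are cubic bipartite graphs $G_0=K_{3,3},G_1,G_2,\dots$, each a 2-lift of the preceding one, whose second largest adjacency eigenvalues are at most $2\sqrt2$ \citep{mss15}.
\item Let a formula have $N$ atoms and clauses of length at most $K$. If it has a resolution refutation with $S$ clauses, then it has one whose clauses have length at most $K+O(\sqrt{N\log S})$ \citep{bw01}.
\end{itemize}
The graph $G_j$ is connected and has $n=6\cdot2^j$ vertices. By the standard spectral bound, at least $(3-2\sqrt2)|V|(n-|V|)/n$ edges leave a vertex set $V$. When $n/3\le|V|\le2n/3$, this number exceeds $n/27$.

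Give each vertex $v$ of a cubic graph a charge $\chi(v)\in\{0,1\}$, with odd total charge. The \emph{Tseitin formula} has an atom $x_e$ for each edge and, for each vertex, the four clauses of length three that express
\[
\textstyle\bigoplus_{e\ni v}x_e=\chi(v).
\]
The equations sum to $0=1$. If the graph is connected, every proper subset of them is satisfiable. Let $T_n$ be a Tseitin formula of $G_j$.

\begin{lemma}\label{lem:fold}
The formula $T_n$ has an extended resolution refutation of size $O(n)$ whose clauses have bounded length.
\end{lemma}

\begin{proof}
From a Tseitin formula of $G_i$ we derive one of $G_{i-1}$. Let $e$ be an edge of $G_{i-1}$, and let $e',e''$ be the two edges that replace it. The three definitions
\[
y_e\leftrightarrow x_{e'}\wedge x_{e''},\qquad
y'_e\leftrightarrow\neg x_{e'}\wedge\neg x_{e''},\qquad
x_e\leftrightarrow\neg y_e\wedge\neg y'_e
\]
express $x_e=x_{e'}\oplus x_{e''}$. For a vertex $v$ of $G_{i-1}$, put $\chi(v)=\chi(v')\oplus\chi(v'')$. The total charge stays odd.

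The six edges at $v'$ and $v''$ are exactly those that replace the three edges at $v$. So the equation at $v$ follows from the equations at $v'$ and $v''$ and nine definitions. These premises involve 15 atoms. They allow any two of the three atoms $x_e$ at $v$ to take arbitrary values, so they imply no proper subclause of the four clauses for $v$. Resolution derives a subclause of every non-tautological consequence of its premises. It therefore derives these four clauses, by a derivation over 15 atoms, which has bounded size.

The passage from $G_i$ to $G_{i-1}$ thus has size $O(2^i)$. The formula for $G_0$ has a refutation of bounded size. The total size is $O(2^j)=O(n)$.
\end{proof}

The next lemma is the width argument of \citet{bw01}, with atoms that stand for functions of a few edges.

\begin{lemma}\label{lem:width}
Fix $K$. Let $H$ be a formula with at most $Kn$ atoms and clauses of length at most $K$. Suppose that each atom of $H$ can be read as a function of at most $K$ atoms of $T_n$, so that every clause of $H$ follows from a single equation of $T_n$. Then every resolution refutation of $H$ has $2^{\Omega(n)}$ clauses.
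\end{lemma}

\begin{proof}
For a clause $C$, let $\mu(C)$ be the least number of vertices whose equations imply $C$ under the given reading. Clauses of $H$ have $\mu\le1$, and the empty clause has $\mu=n$. The value of $\mu$ on a resolvent is at most the sum of its values on the premises. So every refutation contains a clause $C$ with $n/3\le\mu(C)\le2n/3$.

Let $V$ be a smallest set of vertices whose equations imply $C$. Let $e$ be an edge with exactly one end $v$ in $V$. Some assignment satisfies the equations of $V\setminus\{v\}$ and falsifies $C$. It must violate the equation at $v$. Flipping $x_e$ makes all equations of $V$ true, and hence makes $C$ true. Thus $C$ depends on $x_e$. There are more than $n/27$ such edges, so $C$ has more than $n/(27K)$ literals. The quoted relation between size and clause length completes the proof.
\end{proof}

Theorem~\ref{thm:tower} follows from Lemma~\ref{lem:fold} and from Lemma~\ref{lem:width} with $H=T_n$.

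\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The upper bounds follow from Theorems~\ref{thm:carry} and~\ref{thm:tower}. Take a $K$-local extension of $W(\Pi_n,M_n)$, possibly with nothing added, and set $\sat$ to false. This does not increase the number of clauses needed in a refutation. It removes the clause of $\leftarrow M_n$, so the resulting formula $H$ has clauses of bounded length. It has $O(n)$ atoms.

Read each old atom through the substitution $\rho$ of Theorem~\ref{thm:carry}(c), and each new atom through its function composed with $\rho$. Every clause of $W(\Pi_n,M_n)$ then becomes valid or becomes a clause of $T_n$. Hence every clause of $H$ follows from a single equation. Lemma~\ref{lem:width} applies, with a larger constant in place of $K$.
\end{proof}

We shall view a refuting path as the depth-first traversal of a \emph{search tree}. The nodes are sets of literals, and the root is empty. A \Prop\ node $L$ has one child $L\cup\{l\}$. A \Dec\ node has the two children $L\cup\{l\}$ and $L\cup\{\ov l\}$. The leaves are inconsistent, and for a shortest path all other nodes are consistent. As is well known, a search tree that uses only $\up$ gives a tree-like resolution refutation with linearly many clauses. The same holds for any decision tree that finds a falsified clause for every assignment.

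\begin{proof}[Proof of Corollary~\ref{cor:solvers}]
\emph{Statement (a).} The path must accept $M_n$. It therefore contains a path that refutes $W(\Pi_n,M_n)$, up to signs, with $\up$. Theorem~\ref{thm:gap} applies.

\emph{Statement (b).} The generated program has $O(n)$ atoms and has a model of the enforced type. So \Prop\ steps from the empty record never produce an inconsistency. While some atom of $\Pi_n$ is unassigned, \Unit\ applies along the derivation of $M_n$ from \eqref{r:con}, \eqref{r:sat} and \eqref{r:gate}--\eqref{r:clause}. In $g^C$ this derivation passes through the atoms $\alpha_B$. Once all atoms of $\Pi_n$ are assigned, \Unit\ assigns the defined atoms of $g^C$, and \Unit\ or \Cancel\ assigns the new atoms of $g^G$. Thus every execution reaches the test of $M_n$ in $O(n)$ steps without a decision. Theorem~\ref{thm:gap} gives the rest.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:er}}

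We use two results of \citet{cr79}. Extended resolution is polynomially equivalent to extended Frege, and the pigeonhole principle has extended Frege proofs of polynomial size.

\begin{lemma}\label{lem:upper}
For every stable model $M$ of $\Pi$, the formula $W(\Pi,M)$ has an extended resolution refutation of size polynomial in $\|\Pi\|+c_G(\Pi,M)$.
\end{lemma}

\begin{proof}
We reason in extended Frege from the clauses of $W(\Pi,M)$. The idea is to shrink a model of this formula to the atoms that can be derived within it.

Let $m=|M^+|$. For $a\in M^+$ and $0\le i\le m$, define
\[
y^0_a\leftrightarrow\bot,\qquad
y^{i+1}_a\leftrightarrow a\wedge
\bigvee_{\substack{A\leftarrow B\,\in\,\pos(\Pi,M)\\ a\in A}}\ \bigwedge_{b\in B}y^i_b .
\]
The implications $y^i_a\to a$ and $y^i_a\to y^{i+1}_a$ have polynomial-size proofs, by induction on $i$. So does $y^{m+1}_a\to y^m_a$. Indeed, if two consecutive stages agree, then all later stages agree. If stages $m$ and $m+1$ differ, then each of the stages $1,\dots,m+1$ makes a new atom true. There are only $m$ atoms, which contradicts the pigeonhole principle.

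Let $\Gamma=t^G(\Pi,M)$. Put $\sigma(a)=y^m_a$ for $a\in M^+$, put $\sigma(a)=\bot$ for the other atoms of $\Pi$, and put $\sigma(a^r)=\neg\sigma(a)$. We apply $\sigma$ to sets of literals by reading them as conjunctions. The following statements have polynomial-size proofs.

\emph{(i) Every clause of $\Gamma$ holds under $\sigma$.}
Clauses that contain $a\vee a^r$ become valid. The clause of $\leftarrow M$ follows from that of $\leftarrow M^+$ and the implications $y^m_a\to a$. Every other clause is the clause of a rule $A\leftarrow B$ in $R$. If $\sigma(B)$ holds, then $B$ holds, so the witness formula makes some $a\in A\cap M^+$ true. Then $y^{m+1}_a$ holds, and hence $\sigma(a)$ holds.

\emph{(ii) For $a\in M^+$ and $i<m$, the atom $y^{i+1}_a$ implies that some rule $a\leftarrow B'$ of $\Gamma$ has $\sigma(B')$ true and $y^i_b$ true for every positive atom $b$ of $B'$.}
The definition of $y^{i+1}_a$ supplies a body $B$. The corresponding rule of $\Gamma$ has body $B$ or $B\cup\{\neg a^r\}$. It remains to use $y^i_b\to y^m_b$ and $y^{i+1}_a\to y^m_a$.

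\emph{(iii) For every atom $h$ of $\Gamma$, if $\sigma(h)$ holds, then $\sigma(B')$ holds for some rule $h\leftarrow B'$ of $\Gamma$.}
For $h\in M^+$ this follows from (ii). For the other atoms it is immediate.

\emph{(iv) If $l\in\sm(\Gamma,L)$, then $\sigma(L)\to\sigma(l)$.}
For \Unit\ this follows from (i). Under the assumption $\sigma(L)$, every cancelled rule has a false body. So the cases of \Cancel\ and \Back\ follow from (iii). For \Unf, let $U$ be the unfounded set and assume $\sigma(L)$. If $a^r\in U$, then its only rule is cancelled, so $a\in L$ and $\sigma(a^r)$ is false. Atoms of $\Pi$ outside $M^+$ are false under $\sigma$. For the atoms $a\in U\cap M^+$ we prove $\neg y^i_a$ by induction on $i\le m$. If $y^{i+1}_a$ held, the rule given by (ii) would not be cancelled. It would then have a positive body atom $b\in U$ with $y^i_b$ true, against the induction hypothesis.

Now take the search tree of a shortest accepting path. We derive $\neg\sigma(L)$ for every node $L$, from the leaves to the root. This is trivial at a leaf. It follows from (iv) at a \Prop\ node, and from the two children at a \Dec\ node. At the root it is a contradiction.
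\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
\emph{From 1 to 2.} This follows from Lemma~\ref{lem:upper}.

\emph{From 2 to 3.} Let $\Pi$ have $n$ atoms. An execution without decisions has $O(n)$ steps. Consider a \Look\ step that adds $l$ to $L$. If $\ov l\notin L$, replace the step by the decision $\ov l$, then $O(n)$ \Prop\ steps with $\sm$, and then \textit{Backtrack}. If $\ov l\in L$, then $L$ itself fails, and the path can be finished in $O(n)$ steps. Hence $c_G(\Pi,M)=O(n^2)$.

\emph{From 3 to 1.} Let $\pi$ be an extended resolution refutation of $F$. By Theorem~\ref{thm:carry}(b), the value $s_Q(W(\Pi_\pi,M_\pi))$ is polynomial in $\|\pi\|$. By Theorem~\ref{thm:carry}(c) and closure under substitutions, so is $s_Q(F)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:sim}--\ref{prop:self}}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
An atom that is false in $M$ heads no rule of $t^G(\Pi,M)$. We first make all these atoms false, by at most $n$ steps of \Cancel. Now every clause of $t^C(\Pi,M)$ or $W(\Pi,M)$ is a satisfied unit clause, or results from a clause of $t^G(\Pi,M)$ by deleting false literals.

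We can therefore replay a search tree for either formula. We skip literals that are already present. At a decision on an assigned atom we keep only the branch that agrees with the record. We end a branch as soon as it is inconsistent. This proves the inequality.

For the second claim, keep all steps of the generator. If a candidate is not stable, then $t^G$ has a stable model. At most $2n$ decisions reach that model, and no transition rule of the tester applies there. Together with the inequality, this shows that each test grows by at most $2n$ steps. Each test begins with its own crossing edge, which gives the factor $2n+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mu}]
Let $R_0$ be the rules \eqref{r:guess} of $\Pi_n$, and let $R_1$ be its rules \eqref{r:gate}--\eqref{r:clause}. We add atoms $q,s,u$, and atoms $m_r,s_r$ for each $r\in R_0\cup R_1$. For each such rule $r=(A\leftarrow B)$, the program $\Pi'_n$ contains
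\[
A\leftarrow B,m_r;\qquad
a\leftarrow s_r\ \ (a\in B\cup\{m_r\});\qquad
\sat\leftarrow s_r,h\ \ (h\in A\setminus\{\sat\}).
\]
Let $S$ consist of $q$, $s$ and all atoms $s_r$. The remaining rules of $\Pi'_n$ are
\begin{gather*}
m_r\leftarrow q\ \ (r\in R_0);\qquad m_r\leftarrow u\ \ (r\in R_1);\qquad u\leftarrow q;\qquad u\leftarrow s;\\
\sat\leftarrow s,\{m_r\mid r\in R_1\};\qquad \textstyle\bigvee S\leftarrow;\qquad a\leftarrow\sat\ \ (a\in S);\qquad\leftarrow\naf\sat.
\end{gather*}
The size is $O(n)$. From $\sat$ the non-disjunctive rules derive every atom, so the only classical model $M'_n$ makes all atoms true.

\emph{Upper bounds.} Apply Lemma~\ref{lem:probe} with the targets $\neg\sat$, $\neg s$, all $\neg s_r$, $q$, $u$ and all $m_r$, followed by the other targets from the proof of Theorem~\ref{thm:carry}. The assumptions $\sat$ and $s$ fail in $O(n)$ steps of \Unit. The complement of each other new target fails in $O(1)$ such steps. After these targets, every guard $m_r$ is true and every rule $a\leftarrow s_r$ is cancelled, so the old cases are unchanged. In particular, $W(\Pi'_n,M'_n)$ is unsatisfiable.

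\emph{Lower bound.} Extend $\rho$ by mapping $s$ and all $s_r$ to $\bot$, and mapping $q$, $u$ and all $m_r$ to $\top$. The result is again $T_n$.

\emph{Minimality.} For each rule of $\pos(\Pi'_n,M'_n)$ we give a set of true atoms that violates only that rule. For $r=(A\leftarrow B)$ put $Z_r=B\cup\{m_r,s_r\}$, and put $Z=\{s,u\}\cup\{m_r\mid r\in R_1\}$.
\[
\begin{array}{ll@{\qquad}ll}
A\leftarrow B,m_r: & Z_r & \sat\leftarrow s,\dots: & Z\\
a\leftarrow s_r: & Z_r\setminus\{a\} & m_r\leftarrow u: & Z\setminus\{m_r\}\\
\sat\leftarrow s_r,h: & Z_r\cup\{h\} & u\leftarrow s: & \{s\}\\
\bigvee S\leftarrow: & \emptyset & a\leftarrow\sat: & \text{all atoms but }a\\
\leftarrow M'_n: & \text{all atoms}
\end{array}
\]
For $u\leftarrow q$, take $q$, all $m_r$ with $r\in R_0$, and $[x]$ for every input $x$.

It remains to treat $m_r\leftarrow q$, where $r$ is rule~\eqref{r:guess} for an input $x_e$. Choose an assignment that satisfies all equations except the one at an end of $e$. Take $[l]$ for each literal $l$ that it makes true, except the literal over $x_e$. Add $q$, $u$, all $m_{r'}$ with $r'\ne r$, and all atoms of $\Pi_n$ that $\rho$ maps to $\top$. Every clause of $T_n$ that the assignment falsifies mentions $x_e$, so no rule with head $\sat$ has a true body.
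\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Statement (a).} \citet{biw04} give formulas $F$ of size $O(n)$ that have resolution refutations with $O(n)$ clauses, but need $2^{\Omega(n/\log n)}$ clauses in tree-like resolution. Let $\Pi$ consist of the rules \eqref{r:guess} and \eqref{r:both}--\eqref{r:con}, for the atoms and clauses of $F$ only. Let $M$ make all atoms true.

Resolving the clause of $\leftarrow M$ with the clauses of \eqref{r:sat} gives $\neg\sat$. Then \eqref{r:clause} and \eqref{r:guess} give the clauses of $F$, with $[x]$ in place of $x$. So $W(\Pi,M)$ has a refutation with $O(n)$ clauses, and $M$ is stable.

For an assignment $\tau$ to the atoms of $F$, let $N_\tau$ give $[l]$ the value $\tau(l)$, make $\sat$ false, and give each $a^r$ the value opposite to that of $a$. The only rules of $t^G(\Pi,M)$ that $N_\tau$ violates are the rules~\eqref{r:clause} for clauses that $\tau$ falsifies. Moreover, every true atom of $N_\tau$ has a rule whose body is true and contains no positive atom. Hence, from any $L\subseteq N_\tau$, the conditions \Cancel, \Back\ and \Unf\ yield only literals of $N_\tau$.

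Descend the search tree of a shortest accepting path along $N_\tau$. At each node, query the atom of $F$, if any, that determines the literal added there. The leaves are inconsistent, so we reach a \Prop\ step whose literal is false in $N_\tau$. This step must use \Unit\ on a rule~\eqref{r:clause}, and the answers received so far falsify the corresponding clause of $F$. We obtain a decision tree with at most $c_G(\Pi,M)$ inner nodes that always finds a falsified clause. Thus $F$ has a tree-like refutation with $O(c_G(\Pi,M))$ clauses.

\medskip\emph{Statement (b).} We search $W(\Pi,M)$ with $\up$ in the bottom-up manner of \citet{mb88}. Let $L$ be consistent and closed under \Unit. The set $L^+$ violates some rule $A\leftarrow B$ of $\pos(\Pi,M)$, because the formula is unsatisfiable. Since $L$ is closed, some $a\in A$ is unassigned. We decide $a$. In this execution an atom becomes true only when it is in the head of a rule whose body is already true. If the execution makes $d$ decisions, then $c_D(\Pi,M)\le(2d+1)(n+2)$.

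Fix a set $L$ at which a decision is made. Let $D$ be the least set that contains each atom $h$ with $\neg h\notin L$ for which $\pos(\Pi,M)$ has a rule $A\leftarrow B$ with $h\in A$ and $B\subseteq D$. Then $D$ contains $L^+$ and the decided atom. Let $L^*$ make $L^+$ true, make the atoms of $\Pi$ outside $D$ false, and give $h^r$ the opposite value whenever $h$ is assigned. This set is consistent, contains $L$, and leaves the decided atom unassigned. We check that $\sm$ yields nothing from $L^*$ in $t^G(\Pi,M)$.
\begin{itemize}
\item \Unit. A clause that contains $h\vee h^r$ is satisfied or has two unassigned literals. Every other clause is, up to false literals, the clause of a rule $A\leftarrow B$ of $\pos(\Pi,M)$. If $B\not\subseteq D$, it is satisfied. If $B\subseteq D$, its atoms have the same values in $L^*$ as in $L$, and $L$ is closed.
\item \Back. Every true atom already has a rule with a true body.
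\item \Unf\ and \Cancel. Each atom of $D$ has a rule that is not cancelled and whose positive body atoms enter $D$ earlier. So no unfounded set meets $D$. The rule for $h^r$ is cancelled only if $h$ is true, and then $h^r$ is already false.
\end{itemize}

Now let $(\sm,t^G)$ make the same decisions. Wherever the first execution decides at $L$, monotonicity keeps the record of the second within $L^*$, so the same decision is available. Wherever the first execution reaches an inconsistency, so does the second, by the proof of Proposition~\ref{prop:sim}. The second execution therefore has $d$ decisions and at least $2d+1$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:self}]
Let $w$ be the type of the generator. If $M$ is not stable, then $\pos(\Pi,M)$ has a classical model. A minimal one is stable, because the program has no negative body literals. It extends to a $w$-model of $t_g(\Pi,M)$. Conversely, a $w$-model of $t_g(\Pi,M)$ restricts to a classical model of $\pos(\Pi,M)$, so $M$ is not stable. Hence $(\cP,t_g)$ is a tester.

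A \Unit\ step on the clause of $A\leftarrow B$ takes at most two steps in $g^C(\pos(\Pi,M))$. We first derive $\alpha_B$ if the new literal comes from the head, and $\neg\alpha_B$ if it comes from the body. This gives the bound $2c_D(\Pi,M)$.

Finally, consider the cases in the proof of Theorem~\ref{thm:carry}. They apply \Unit\ only to clauses of $\pos(\Pi_\pi,M_\pi)$, and they never use \Unf. They apply \Cancel\ and \Back\ only to atoms that head at most two rules, all non-disjunctive. Each such step takes at most three \Unit\ steps on the clauses for the atoms $\alpha_B$ and the support clause. So Lemma~\ref{lem:probe} applies with $\cP=\up$ and the same targets.
\end{proof}

\section{Conclusions, Future and Related Work}\label{sec:concl}

The choice of tester in the two-layer template can change the length of a shortest path from linear to exponential. Among proof systems closed under substitutions, exactly those that simulate extended resolution match the tester of \gnt\ on the witness formula. On our programs the completion recovers the advantage of \gnt\ within a clausal tester.

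These programs were built to exhibit the gap, and we make no claim about how often it arises in applications. It would be useful to try $(\up,t_{g^C})$, with learning, inside a conflict-driven disjunctive solver such as that of \citet{gks13}. Our lower bounds apply to such solvers only as far as their tests amount to resolution on the witness formula or on a local extension of it.

\paragraph{Related Work.}
\citet{glm08} compare the search of \smodels, \dlv\ and \cmodels\ on non-disjunctive programs. \citet{agjs06} and \citet{gs13} obtain exponential separations by changing whether atoms or bodies may be branched on. Our separation concerns the test layer, and the fast tester branches only on atoms of the witness formula.

The closest work is that of \citet{jo08}. They add an extension rule to tableaux for non-disjunctive programs, relate it to extended resolution, and show that redundant rules can shorten tableau proofs exponentially. For tight programs, their tableaux without the extension rule are simulated by tree-like resolution on the completion. In our setting two existing testers receive the same program and the same model, and no system below extended resolution closes the gap, in the sense of Theorem~\ref{thm:er}.

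Several ingredients of $\Pi_\pi$ have precedents. \citet{yh23} separate proof systems by planting extension variables that only one of the systems can use. An atom for each clause of a refutation appears in the proof trace extension of \citet{bks04}. The witness formula keeps one direction of each definition, as does the translation of \citet{pg86}.

The hardness of Tseitin formulas on expanders is due to \citet{urq87}, and the construction of expanders by repeated 2-lifts to \citet{bl06}. \citet{ch20} give DRAT refutations with $O(n\log n)$ lines for certain parity contradictions. We know of no earlier use of a tower of lifts as a refutation, and of no earlier separation of linear-size extended resolution from resolution of size $2^{\Omega(n)}$.

\end{document}
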